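\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\re}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\dist}{\operatorname{dist}}

\title{On Inevitable Reachability for Continuous Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liveness questions about linear differential equations ask whether every solution of $d\bx/dt=A\bx$ that starts in a given set eventually reaches a target. We determine the degree of unsolvability of this Inevitability Problem for rational matrices, rational polytopes of initial states and closed rational polyhedral targets: it is $\Pi^1_1$-complete. Hardness holds for one fixed matrix and the fixed target $\{x_1\geq0,\ x_2\geq0\}$, with a triangle of initial states as the only input. For the same matrix and target, the problem is already undecidable for line segments. In contrast, it is arithmetical when the target is a single halfspace. All results are unconditional. The case of a single initial point, which includes the Continuous Skolem Problem, is not settled here.
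\end{abstract}

\section{Introduction}

Consider a system whose state $\bx(t)$ evolves according to $d\bx/dt=A\bx$, where $A$ is a square rational matrix. The state may be the distribution of a continuous-time Markov chain, or the valuation of the variables of a hybrid automaton in one location. Often the initial state is only known to lie in some set. To show that the system makes progress, for instance that a transition guard must become enabled, one has to prove that \emph{all} trajectories from that set reach a target.

We study the version of this question in which all the data are linear. An instance of the \emph{Inevitability Problem} consists of $A$, a polytope $P$ given by finitely many rational vertices, and a polyhedron $Q$ given by finitely many non-strict rational linear inequalities. The question is whether
\begin{equation}\label{eq:inev}
\forall\bx\in P\ \ \exists t\geq0:\quad e^{At}\bx\in Q .
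\end{equation}
If so, we say that $Q$ is \emph{inevitable from $P$}. When $P$ is a point and $Q$ is a hyperplane, this is the Continuous Skolem Problem, which asks whether an exponential polynomial has a non-negative real zero.

Our main result, Theorem~\ref{thm:main}, is that the Inevitability Problem is $\Pi^1_1$-complete. Thus it is equivalent to deciding whether a computable, infinitely branching tree is well founded. The lower bound needs very little. The matrix $A$ is fixed, the imaginary parts of its eigenvalues span a $\rat$-vector space of dimension at most two, the target is $\{x_1\geq0,\ x_2\geq0\}$, and $P$ is a triangle. If $P$ is only allowed to be a segment, the problem is still undecidable. Two halfspaces are necessary for $\Pi^1_1$-hardness: for one halfspace the problem is arithmetical. It also matters that the target is closed, since for open targets the problem is semi-decidable.

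These results can be compared with those of Chonev, Ouaknine and Worrell~\cite{COW16} on whether a single trajectory meets a hyperplane infinitely often. They showed that an algorithm for that problem at order $9$ would compute the Lagrange constants of real algebraic numbers. Progress in number theory could remove such an obstacle. No such progress can help with inevitability, which remains undecidable given an oracle for their problem, or indeed for all of first-order arithmetic. In particular, no sound proof system for statements of the form (\ref{eq:inev}) with effectively checkable proofs is complete, even if all true arithmetical sentences are admitted as axioms. We also obtain a triangle from which some trajectories avoid the target, although all trajectories with computable, or even hyperarithmetical, initial points reach it.

The proof starts from the observation of~\cite{COW16} that an exponential polynomial can measure the product of an integer and the error in a corresponding Diophantine approximation. We apply this to \emph{inhomogeneous} approximation by a quadratic irrational, with a shift $s$ supplied by the initial state. Forbidding a few intervals of values of the product forces $s$ to have an expansion with small digits in a quadratic base. Further tests make the non-zero digits spell out a run of a counter machine. A triangle of initial states supplies three shifts with sum zero. Their expansions add without carries, and this lets us enforce a B\"uchi condition on the run.

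We do not settle the Continuous Skolem Problem or the Infinite Zeros Problem of~\cite{COW16}. Our construction relies on real parameters in the initial state, on continuous time, and on repeated characteristic roots.

\subsection{Related Work}

The single-trajectory problems were studied by Bell et al.~\cite{BDJB10} and by Chonev, Ouaknine and Worrell~\cite{COW16,COW23}. Up to order $8$, the Infinite Zeros Problem is decidable, and the existence of a zero is decidable under Schanuel's Conjecture~\cite{COW23}.

The closest decidability result for sets of initial states is due to Ouaknine, Sousa-Pinto and Worrell~\cite{OSW17}, who decide whether every trajectory leaves a convex polyhedron. There the complement of the target is convex and coincides with the initial set. In discrete time, D'Costa et al.~\cite{DLNOW21} determine the complexity of escape from compact semi-algebraic sets.

On the negative side, Karimov et al.~\cite{KKOW24} use Hilbert's Tenth Problem to show that it is undecidable whether some discrete orbit from an algebraic set meets a hyperplane a prescribed number of times. A recent preprint~\cite{SLC26} shows that termination of linear-constraint loops over the integers is $\Pi^0_2$-complete. Both problems are arithmetical. Harder problems are known for systems with nondeterminism and fairness~\cite{Harel86,AH94}, and for piecewise-constant vector fields with Zeno behaviour~\cite{AM98,Bournez99}. We know of no earlier non-arithmetical lower bound for a reachability problem about one linear differential equation without control or switching.

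Several ingredients of our proof are classical. We encode counters by affine maps of one integer following Conway~\cite{Conway72}. The use of units to study inhomogeneous quadratic forms goes back at least to Barnes and Swinnerton-Dyer~\cite{BSD52}, and our digits are a form of the arithmetic coding of toral automorphisms~\cite{SV98}. Hieronymi~\cite{Hier16} used related expansions to connect quadratic irrationals with automata on infinite words.

\section{Mathematical Background}

\subsection{Exponential Polynomials}\label{sec:exp}

A \emph{rational exponential polynomial} is a solution of a homogeneous linear differential equation with constant rational coefficients and rational initial values at $0$. These functions form a $\rat$-algebra. It contains $t$, $e^{\pm t}$, $\cos t$ and $\sin t$, as well as $\cos(kt/\sqrt\Delta)$ and $\sqrt\Delta\sin(kt/\sqrt\Delta)$ for positive integers $k,\Delta$. Any finitely many of them satisfy a common equation of this kind.

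\subsection{The Analytical Hierarchy}\label{sec:logic}

A set of integers is $\Pi^1_1$ if it is defined by a universal quantifier over the reals followed by an arithmetical condition. Complements of such sets are $\Sigma^1_1$. Completeness refers to computable many-one reductions. We use the following results of Kleene; see~\cite{Sacks90}.
\begin{enumerate}
\item There is a uniformly computable sequence of trees $T_k\subseteq\nat^*$ such that the set of $k$ for which $T_k$ has an infinite branch is $\Sigma^1_1$-complete.
\item A $\Sigma^1_1$-complete set is not $\Pi^1_1$. In particular it is not arithmetical.
\item If $\Psi(k,x)$ is arithmetical, then the set of $k$ such that $\Psi(k,x)$ holds for some hyperarithmetical $x$ is $\Pi^1_1$.
\end{enumerate}

A \emph{counter machine} is a finite nondeterministic automaton whose transitions increment a counter, decrement a positive counter, test a counter for zero, or do nothing. Such machines can compute all partial recursive functions~\cite{Minsky67}. An infinite run is \emph{accepting} if it visits a designated set $F$ of states infinitely often.

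We fix the following machine $\mathcal U$, a standard construction~\cite{Harel86,AH94}. Its input is placed in the first counter. On input $2k$ it maintains a node of $T_k$. It repeatedly guesses a number by an incrementing loop, appends it to the node, and checks membership in $T_k$. It visits $F$ if the check succeeds and stops otherwise. On input $2k+1$ it deterministically simulates the $k$-th Turing machine on the empty tape. Then:
\begin{itemize}
\item $\mathcal U$ has an accepting run on $2k$ if and only if $T_k$ has an infinite branch;
\item $\mathcal U$ has an infinite run on $2k+1$ if and only if the $k$-th Turing machine does not halt.
\end{itemize}
We may assume that the initial state $q_0$ lies in $F$ and is never re-entered.

\subsection{Number-Theoretic Tools}

Let $M=2m\geq4$ be an even integer, and put $\Delta=m^2-1$ and $u=m+\sqrt\Delta$. Then $u+u^{-1}=M$ and $\zed[u]=\zed[\sqrt\Delta]$. Write $\xi'$ for the conjugate of $\xi\in\zed[u]$, so that $u'=u^{-1}$. The \emph{grid} of $s\in\re$ is
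\[ G(s)=\{(\xi,\ s-\xi') : \xi\in\zed[u]\}\subseteq\re^2 . \]
Put $\lambda=s/(u-u^{-1})$. For $n\in\zed$ define
\[ \varepsilon_n\in[-\tfrac12,\tfrac12),\quad \varepsilon_n\equiv\lambda u^n \pmod 1,
\qquad d_n=M\varepsilon_n-\varepsilon_{n-1}-\varepsilon_{n+1}. \]
Since $Mu^n=u^{n-1}+u^{n+1}$, each $d_n$ is an integer. We call it the $n$-th \emph{digit} of $s$.

\begin{lemma}\label{lem:coords}
For each $n$, the grid $G(s)$ consists of the points
\[ p_n(k,l)=\bigl(u^n(u\nu-\mu),\ u^{-n}(\mu-\nu/u)\bigr),
\qquad \mu=k+\varepsilon_{n+1},\quad \nu=l+\varepsilon_n, \]
with $k,l\in\zed$. The product of the two coordinates is $M\mu\nu-\mu^2-\nu^2$. The points $c_n=(x_n,y_n):=p_n(0,0)$, which we call \emph{cuts}, satisfy $p_n(0,d_{n+1})=c_{n+1}$ and
\begin{equation}\label{eq:cuts}
x_n=u^n\Bigl(d_n+\varepsilon_{n-1}-\frac{\varepsilon_n}{u}\Bigr),\qquad
y_{n-1}=u^{-n}\Bigl(d_n+\varepsilon_{n+1}-\frac{\varepsilon_n}{u}\Bigr),\qquad
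y_n=\sum_{j>n}d_ju^{-j}.
\end{equation}
\end{lemma}
\begin{proof}
The numbers $u^n,u^{n+1}$ form a $\zed$-basis of $\zed[u]$. Hence
\[ \xi=(\nu-\lambda u^n)u^{n+1}-(\mu-\lambda u^{n+1})u^n=u^n(u\nu-\mu) \]
ranges over $\zed[u]$. Conjugating the first expression, whose two coefficients are integers, gives $\xi'=\nu u^{-n-1}-\mu u^{-n}+s$. This proves the description of $G(s)$, and the product formula follows.

The first two identities in (\ref{eq:cuts}) follow from $u=M-1/u$ and the definition of $d_n$. They say that $c_n-c_{n-1}=d_n(u^n,-u^{-n})$. This gives the remaining claims, because $y_n\to0$.
\end{proof}

\begin{lemma}\label{lem:digits}
Let $s=\sum_{j\geq0}e_ju^{-j}$, where the $e_j$ are integers with $|e_j|\leq B<(M-2)/2$. Then $|\varepsilon_n|\leq B/(M-2)$ for all $n$, and $d_n=e_n$ for $n\geq0$. If infinitely many $e_j$ are non-zero, then $s\notin\zed[u]$.
\end{lemma}
\begin{proof}
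We have $(\xi-\xi')/(u-u^{-1})\in\zed$ for all $\xi\in\zed[u]$. Therefore
\[ \lambda u^n\equiv\sum_{j\geq0}e_j\,\omega_{n-j}\pmod1,
\qquad\text{where }\ \omega_k=\frac{u^{-|k|}}{u-u^{-1}} . \]
Since $\sum_{k\in\zed}\omega_k=1/(M-2)$, the sum has absolute value at most $B/(M-2)$ and so equals $\varepsilon_n$. The number $M\omega_k-\omega_{k-1}-\omega_{k+1}$ is $1$ for $k=0$ and $0$ otherwise, so $d_n=e_n$. Finally, if $s\in\zed[u]$ then $\lambda u^n\equiv s'u^{-n}/(u-u^{-1})$. In that case $\varepsilon_n\to0$ and the digits are eventually zero.
\end{proof}

\section{Upper Bounds}

Call $\bx\in P$ a \emph{survivor} if $e^{At}\bx\notin Q$ for all $t\geq0$.

\begin{proposition}\label{prop:upper}
The Inevitability Problem is in $\Pi^1_1$. It is arithmetical if $Q$ is a closed halfspace. Its variant in which $Q$ is defined by strict inequalities is semi-decidable.
\end{proposition}
\begin{proof}
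Write $Q=\{\bx:\ell_j(\bx)\geq0\text{ for all }j\}$ with each $\ell_j$ affine. Then $\bx\in P$ is a survivor if and only if
\[ \max_{0\leq t\leq k}\ \min_j\ \ell_j(e^{At}\bx)<0\qquad\text{for all }k\in\nat. \]
The left-hand side is computable from $\bx$ and $k$. So being a survivor is an arithmetical property of $\bx$, and the first claim follows.

Suppose that $Q=\{\ell\geq0\}$, and consider the compact convex set
\[ W=\{\bx\in P:\ell(e^{At}\bx)\leq0\text{ for all }t\geq0\}. \]
If there is a survivor, then every point of the relative interior of $W$ is one. Indeed, such a point is a convex combination of the survivor, with positive weight, and a point of $W$.

By compactness, it is semi-decidable whether a closed rational box is disjoint from $W$. Repeated bisection therefore shows that the points computable from the halting oracle are dense in $W$. If $W\neq\emptyset$, choose among them an affine basis of the affine hull of $W$. Its barycentre lies in the relative interior of $W$ and is also computable from the halting oracle. Thus there is a survivor if and only if there is one computable from that oracle. This is an arithmetical condition.

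If $Q$ is open, then by compactness (\ref{eq:inev}) holds if and only if $P$ is covered by finitely many closed rational boxes, each mapped into $Q$ at some rational time. This is semi-decidable.
\end{proof}

\section{Runs as Digit Sequences}\label{sec:runs}

In this section we express the existence of a run of $\mathcal U$ by conditions on individual grid points.

\paragraph{One integer register.}
We first replace $\mathcal U$ by an automaton $\mathcal A$ whose configurations are pairs $(q,n)$ of a state and an integer. An \emph{edge} is a tuple $e=(q,q',a,b,c)$ consisting of two states and three integers, with $a>b\geq1$. It allows a step $(q,n)\to(q',n')$ whenever $n,n'$ are integers and $bn'=an+c$.

Assign a distinct prime $p$ to each counter, with $2$ assigned to the first, and fix a prime $\gamma$ larger than all of these. The value of a counter is the exponent of its prime in $n$. Replace each transition of $\mathcal U$ by the following paths of two edges, each through a fresh non-accepting state:
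\begin{align*}
\text{increment:}&\quad n\to\gamma pn\to\gamma^2pn,\\
\text{decrement:}&\quad n\to\gamma n/p\to\gamma^2n/p,\\
\text{no operation:}&\quad n\to\gamma n\to\gamma^2n,\\
\text{zero test:}&\quad n\to\gamma(n-r)/p\to\gamma n\qquad\text{(one path for each $r=1,\dots,p-1$).}
\end{align*}
The two edges of a zero test have $(a,b,c)=(\gamma,p,-\gamma r)$ and $(p,1,\gamma r)$. Integrality of the intermediate value enforces the precondition of each transition. Hence, for any $E\in\nat$, the automaton $\mathcal A$ has an infinite (respectively, accepting) run from $(q_0,\gamma^E2^k)$ if and only if $\mathcal U$ has one on input $k$.

There is at most one edge from any state to any other. Since $a>b$, the increase $n'-n$ tends to infinity with $n$. We only consider runs that start so high that $n'\geq n+2$ at every step. We name the states by distinct odd primes, and write $S$ for the set of states.

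\paragraph{Tracks and tests.}
Put $B=1+\max S$ and $C=5B+20$. We take $M$ sufficiently large in terms of $\mathcal A$. In this section, constants implied by $O(\cdot)$ depend only on $\mathcal A$. We use three \emph{tracks} $i=1,2,3$, with alphabets
\[ \Sigma_1=\{0\}\cup S,\qquad \Sigma_2=\{0,1\},\qquad \Sigma_3=-\bigl(\Sigma_1\cup(F+1)\bigr). \]
Track 1 will hold a run, track 2 will mark visits to $F$, and track 3 will hold minus their sum. Define
\[ R_i=(-\infty,-1]\cup[1,M/5]\cup(M-2+\Sigma_i)\cup\bigcup_{k=2,3}[kM-C,\,kM+C]\cup[4M-C,\infty). \]
For an edge $e=(q,q',a,b,c)$, put
\[ w_e(x,y)=u^{2c}x^{2a}y^{2b}-q^{2a}(q')^{2b}. \]
The \emph{tests} of the three tracks are the following functions of $(x,y)\in\re^2$:
\begin{center}
\begin{tabular}{ll}
track 1: & $\dist(xy,R_1)$, and $|w_e(x,y)|$ for each edge $e$;\\
track 2: & $\dist(xy,R_2)$ and $M|xy|$;\\
track 3: & $\dist(xy,R_3)$.
\end{tabular}
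\end{center}
A point \emph{passes} on track $i$ if some test of that track is less than $3/4$. It \emph{passes cleanly} if one test is less than $1/4$ and all the others exceed $3/4$. Since $x^{2a}y^{2b}=x^{2(a-b)}(xy)^{2b}$, after choosing $M$ we can fix $X_0\geq u^4$ such that
\begin{equation}\label{eq:X0}
x\geq X_0\ \text{ and }\ |xy|\geq\tfrac34\quad\Longrightarrow\quad |w_e(x,y)|>1\ \text{ for all }e .
\end{equation}

Given a starting value $n_0$, put
\[ s_1^*=1+q_0u^{-n_0},\qquad s_2^*=u^{-n_0},\qquad s_3^*=-s_1^*-s_2^* . \]
Call a real number $s_i$ \emph{valid for track $i$} if $|s_i-s_i^*|\leq u^{-n_0-1}$, and every $(x,y)\in G(s_i)$ with $x\geq u^{n_0-2}$ has $y\neq0$ and passes on track $i$.

\begin{theorem}\label{thm:encoding}
The following hold for all sufficiently large $n_0$.
\begin{enumerate}
\item[(a)] Let $(q_k,n_k)_{k\geq0}$ be an infinite run of $\mathcal A$. Then there is $s_1\notin\zed[u]$ with $|s_1-s_1^*|\leq2Bu^{-n_1}$ such that all points of $G(s_1)$ with $x\geq X_0$ pass cleanly on track 1. If the run is accepting, there are also $s_2,s_3$ with the corresponding properties for tracks 2 and 3, and $s_1+s_2+s_3=0$.
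\item[(b)] If some $s_1$ is valid for track 1, then $\mathcal A$ has an infinite run from $(q_0,n_0)$. If $s_1,s_2,s_3$ are valid for their tracks and $s_1+s_2+s_3=0$, then it has an accepting run.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemmas~\ref{lem:force}--\ref{lem:gap}, which are proved below.

\emph{Part (a).} Put
\[ s_1=1+\sum_kq_ku^{-n_k},\qquad s_2=\sum_{k:\,q_k\in F}u^{-n_k},\qquad s_3=-s_1-s_2 . \]
These numbers are within $2Bu^{-n_1}$ of the $s_i^*$, and Lemma~\ref{lem:digits} identifies their digits. Each $s_i$ under consideration has infinitely many non-zero digits, so it is not in $\zed[u]$.

By Lemma~\ref{lem:sparse}, a point of $G(s_i)$ with $x\geq X_0$ either has $\dist(xy,R_i)<1/4$ or is a cut at a positive digit. In the first case $|xy|\geq3/4$, so the point passes cleanly by (\ref{eq:X0}). The second case does not occur on track 3. On tracks 1 and 2, Lemma~\ref{lem:gap} gives $xy=O(1/M)$, whence $\dist(xy,R_i)>3/4$. The same lemma shows that exactly one further test is below $1/4$ and that any others exceed $3/4$. Here we use that $\mathcal A$ has no parallel edges.

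\emph{Part (b).} Apply Lemma~\ref{lem:force} with $N=n_0-2$ to each valid $s_i$. It gives $\varepsilon_n=O(1/M)$ for $n\geq n_0-2$, and
\[ \sigma^{(i)}_n:=d_n+d_{n+1}\in\Sigma_i\qquad\text{for }n\geq n_0-1 . \]
For $n\leq n_0+1$, replacing $s_i^*$ by $s_i$ changes $\lambda u^n$ by $O(1/M)$. As the numbers $\varepsilon_n$ of $s_i^*$ are $O(1/M)$, they change by the same amounts. These amounts are proportional to $u^n$ and so cancel in $d_{n_0}$. Hence $d_{n_0}=q_0$ on track 1 and $d_{n_0}=1$ on track 2.

\emph{Track 1.} Suppose that $n\geq n_0$ and $d_n=q\in S$. The cut $c_n$ has $x_n\geq u^n/2$, so $y_n\neq0$. By (\ref{eq:cuts}) there is a next non-zero digit $d_{n'}$. By Lemma~\ref{lem:gap} we have $x_ny_n=O(1/M)$, so $c_n$ can only pass through a test $|w_e|$. The same lemma then shows that $(q,n)\to(|d_{n'}|,n')$ is a step of $\mathcal A$. In particular $n'\geq n+2$, so $d_{n'}=\sigma^{(1)}_{n'-1}\in\Sigma_1$ is positive. By induction, the non-zero digits from position $n_0$ onwards form an infinite run.

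\emph{Track 2.} We claim that $\sigma^{(2)}_n=1$ infinitely often. Otherwise $d_{n+1}=-d_n$ for all large $n$. If these digits are non-zero, take a large $n$ with $d_n>0$. By Lemma~\ref{lem:gap}, the cut $c_n$ has $x_ny_n=O(1/M)$ and $M|x_ny_n|>3/4$, so it does not pass. If instead the digits are eventually zero, let $n\geq n_0$ be the position of the last non-zero digit. Then $d_n=\sigma^{(2)}_n=1$, so $x_n\geq u^n/2$ and $y_n=0$. Both cases contradict validity.

\emph{Track 3.} Since $s_1+s_2+s_3=0$, the three values of $\varepsilon_n$ have an integer sum. For $n\geq n_0-2$ this sum is $O(1/M)$, and hence zero. Thus $\sigma^{(1)}_n+\sigma^{(2)}_n+\sigma^{(3)}_n=0$ for $n\geq n_0$. Whenever $\sigma^{(2)}_n=1$, we obtain
\[ \sigma^{(1)}_n+1\in\Sigma_1\cup(F+1). \]
The states are odd primes, so $\Sigma_1+1$ is disjoint from $\Sigma_1$. Therefore $\sigma^{(1)}_n\in F$. Non-zero digits of the run are not adjacent, so the run is in $F$ at position $n$ or $n+1$. This happens infinitely often.
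\end{proof}

It remains to prove the three lemmas. We will use the following consequence of Lemma~\ref{lem:coords}. If $k,l=O(1)$ and $\varepsilon_{n-1},\dots,\varepsilon_{n+2}=O(1/M)$, then $M\varepsilon_j=d_j+O(1/M)$ for $j=n,n+1$. Hence the point $(x,y)=p_n(k,l)$ satisfies
\begin{equation}\label{eq:value}
xy=Mkl-k^2-l^2+kd_n+ld_{n+1}+O(1/M).
\end{equation}

\subsection{Forcing small digits}

\begin{lemma}\label{lem:force}
Suppose that $u^N\geq X_0$ and that all points of $G(s)$ with $x\geq u^N$ pass on track $i$. Then $|\varepsilon_n|\leq(2C+6)/M$ for $n\geq N$, and $d_n+d_{n+1}\in\Sigma_i$ for $n>N$.
\end{lemma}
\begin{proof}
Let $n\geq N$. The points $p_n(1,1)$ and $p_n(2,1)$ have $\frac12\leq\mu<\frac52$ and $\frac12\leq\nu<\frac32$. So their first coordinates are at least $u^n$, and their coordinate products $v_1,v_2$ lie in $[M/4-9,\,15M/4]$.

By (\ref{eq:X0}), these points can only pass through the distance test. Hence $v_1$ and $v_2$ are each within $C+1$ of a multiple of $M$. On the other hand,
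\[ v_2-v_1=M(1+\varepsilon_n)-3-2\varepsilon_{n+1}. \]
Thus $M\varepsilon_n$ is within $2C+6$ of a multiple of $M$. Since $|\varepsilon_n|\leq\frac12$, that multiple is $0$.

For $n>N$ it follows that $d_n=O(1)$, and (\ref{eq:value}) gives $v_1=M-2+d_n+d_{n+1}+O(1/M)$. This is within $3/4$ of $R_i$, so the integer $d_n+d_{n+1}$ lies in $\Sigma_i$.
\end{proof}

\subsection{Grids with isolated digits}

\begin{lemma}\label{lem:sparse}
Let $s=\sum_{n\geq0}d_nu^{-n}$ with integers $|d_n|\leq B$, where $d_n\in\Sigma_i$ and $d_nd_{n+1}=0$ for $n\geq1$. Then every $(x,y)\in G(s)$ with $x\geq u^4$ either satisfies $\dist(xy,R_i)<1/4$ or is a cut $c_n$ with $n\geq1$ and $d_n>0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:digits}, the $d_n$ are the digits of $s$ and every $\varepsilon_n$ is $O(1/M)$. We may assume that $-1\leq xy\leq4M$, since otherwise $xy\in R_i$.

Choose $n$ such that $\tilde x=xu^{-n-1}$ lies in $[\frac12,\frac u2)$; then $n\geq3$. Put $\tilde y=yu^n$, so that $|\tilde y|=|xy|/(u\tilde x)\leq5/\tilde x$. Write $(x,y)=p_n(k,l)$. Solving for $\mu$ and $\nu$ gives
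\[ (1-u^{-2})\mu=\tilde y+\tilde x/u,\qquad (1-u^{-2})\nu=\tilde x+\tilde y/u . \]
Thus $|\mu|\leq11$ and $\nu\geq\frac12-O(1/M)$. Hence $k=O(1)$ and $l\geq1$.

We also have $l=O(1)$. This is clear if $\tilde x<100$. Otherwise $|\mu|\leq0.6$, so $k=0$ and $M\mu=O(1)$. Then $-1\leq xy\leq\nu(M\mu-\nu)$ bounds $\nu$.

We can now apply (\ref{eq:value}). If $k\neq0$, the range of $xy$ forces $1\leq kl\leq4$. For $kl=1$ we get $xy=M-2+d_n+d_{n+1}+O(1/M)$, where $d_n+d_{n+1}\in\Sigma_i$. For $2\leq kl\leq4$ we get $|xy-Mkl|\leq17+5B+O(1/M)\leq C$.

If $k=0$, then $xy=l(d_{n+1}-l)+O(1/M)$. If the integer $l(d_{n+1}-l)$ is non-zero, it lies in $R_i$, because it is at most $B^2\leq M/5$. Otherwise $d_{n+1}=l>0$, and the point is $p_n(0,d_{n+1})=c_{n+1}$.
\end{proof}

\subsection{Consecutive non-zero digits}

\begin{lemma}\label{lem:gap}
Suppose that $|\varepsilon_j|\leq(2C+6)/M$ for all $j\geq n-1$, that $d_n>0$, and that $d_{n'}$ is the next non-zero digit. Then $x_n\geq u^n/2$ and $x_ny_n=O(1/M)$. Moreover:
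\begin{enumerate}
\item $M|x_ny_n|$ exceeds $3/4$ if $n'=n+1$, and is less than $1/4$ otherwise.
\item Suppose that $d_n\in S$, and let $e=(q,q',a,b,c)$ be an edge. If $q=d_n$, $q'=|d_{n'}|$ and $bn'=an+c$, then $|w_e(c_n)|<1/4$. In all other cases $|w_e(c_n)|>3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two digits are $O(1)$, and $y_n=y_{n'-1}$. So (\ref{eq:cuts}) gives
\[ x_n=u^n\bigl(d_n+O(1/M)\bigr),\qquad y_n=u^{-n'}\bigl(d_{n'}+O(1/M)\bigr). \]
This proves everything except the second item. For that item, we have
\[ u^{2c}x_n^{2a}y_n^{2b}=u^{2(an+c-bn')}\bigl(d_n^{2a}d_{n'}^{2b}+O(1/M)\bigr). \]
If $bn'\neq an+c$, this is either at least $u^2/2$ or $O(1/M^2)$, and so $|w_e(c_n)|>3/4$.

If $bn'=an+c$, then $w_e(c_n)$ is within $O(1/M)$ of the integer $d_n^{2a}d_{n'}^{2b}-q^{2a}(q')^{2b}$. Suppose that this integer is zero. Since $d_n,q,q'$ are primes and $a>b$, divisibility by $d_n^{2a}$ forces $d_n=q$, and then $|d_{n'}|=q'$. The converse is immediate.
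\end{proof}

\section{Hardness for Two Halfspaces}\label{sec:hard}

From now on $M$ is fixed, and constants may depend on it. We show that a linear system can carry out the tests of Section~\ref{sec:runs}. Write $\varphi=t/\sqrt\Delta$.

Let $s\in\re$ and $\psi=\pi s/\sqrt\Delta$. The zeros of $\sin(\varphi-\psi)$ are the times $t=\pi(s+j\sqrt\Delta)$ with $j\in\zed$. Given such a time, let $k$ be an integer nearest to $t/\pi$. The point of $G(s)$ with $\xi=k+j\sqrt\Delta$ is then
\begin{equation}\label{eq:sample}
y=t/\pi-k,\qquad x=2t/\pi-y-s .
\end{equation}
Every point of $G(s)$ with $|y|\leq\frac12$ arises in this way. So the coordinates of a grid point with small $y$ can be read, approximately, from $t$ and $\tan t$.

Say that $(x,y)$ is \emph{near the time $t$} if $|x-2t/\pi|\leq3$, $|y|\leq\frac12$, and $t/\pi-y$ is within $e^{-t/5}$ of an integer. The three tracks will be told apart by the angles
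\[ (\psi_1^0,\psi_2^0,\psi_3^0)=(\pi/\sqrt\Delta,\ 0,\ -\pi/\sqrt\Delta), \]
which are distinct modulo $\pi$. The following lemma combines all the tests into one function. Its proof is in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:detector}
There are $h\in\rat[t,\cos t,\sin t,\cos2\varphi,\sqrt\Delta\sin2\varphi]$ and constants $\eta,\kappa,t_0>0$ with the following property. Let $t\geq t_0$, let $\varphi$ be within $\eta$ of $\psi_i^0$ modulo $\pi$, and let $(x,y)$ be near $t$. If $(x,y)$ passes cleanly on track $i$, then $h(t)<0$. If it does not pass on track $i$, then $h(t)\geq\kappa$.
\end{lemma}

\begin{theorem}\label{thm:main}
There is a rational matrix $A$ such that the following hold for the target $Q=\{\bx:x_1\geq0,\ x_2\geq0\}$.
\begin{enumerate}
\item The set of rational triangles from which $Q$ is inevitable is $\Pi^1_1$-complete.
\item The halting problem reduces to the set of rational segments from which $Q$ is inevitable.
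\end{enumerate}
The imaginary parts of the eigenvalues of $A$ span a $\rat$-vector space of dimension at most two. In particular, the Inevitability Problem is $\Pi^1_1$-complete.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}.

\emph{Three shifts from two linear parameters.} For $(s_1,s_2)\in\re^2$, put $s_3=-s_1-s_2$ and $\psi_i=\pi s_i/\sqrt\Delta$. As the $\psi_i$ sum to zero, the product-to-sum formula gives
\begin{equation}\label{eq:f}
-4\sqrt\Delta\prod_{i=1}^3\sin(\varphi-\psi_i)
=\sqrt\Delta\sin3\varphi-\alpha\sqrt\Delta\sin\varphi-\beta\cos\varphi=:f_{\alpha,\beta}(t),
\end{equation}
where
\[ (\alpha,\beta)=\Theta(s_1,s_2):=\Bigl(\sum_i\cos2\psi_i,\ \sqrt\Delta\sum_i\sin2\psi_i\Bigr). \]
Let $z_i=(\cos2\psi_i,\sin2\psi_i)$. Up to a fixed invertible linear map, the partial derivatives of $\Theta$ are $z_1-z_3$ and $z_2-z_3$. At $(s_1,s_2)=(1,0)$ the $z_i$ are distinct points of a circle, so these vectors are independent.

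We can therefore choose a neighbourhood $U$ of $(1,0)$ that $\Theta$ maps onto an open set, with $\Theta$ and its inverse both $\Lambda$-Lipschitz for the maximum norm. Shrink $U$ so that on it $|s_i|\leq2$, $|\psi_i-\psi_i^0|\leq\eta/2$, and the $\psi_i$ are uniformly separated modulo $\pi$. By (\ref{eq:f}), for $(\alpha,\beta)\in\Theta(U)$ the value $|f_{\alpha,\beta}(t)|$ is then at least a fixed positive multiple of the distance from $t$ to the zeros of $f_{\alpha,\beta}$.

\emph{The system.} The function $h$ grows at most polynomially. So we can choose $t_1\geq t_0$ such that, for all $t\geq t_1$ and $(\alpha,\beta)\in\Theta(U)$:
\begin{itemize}
\item $|h(t)|\leq e^{t/2}$, $\ 2t/\pi-3\geq X_0$, and $e^{-t/5}\leq\min(\eta/2,\,1/2)$;
\item if $|f_{\alpha,\beta}(t)|\leq e^{-t/4}$, then $t$ is within $e^{-t/5}$ of a zero of $f_{\alpha,\beta}$.
\end{itemize}
Choose a positive integer $K$ such that $h(t)<Ke^{-t}$ on $[0,t_1]$, and put
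\[ g(t)=\sin^2t\,\bigl(h(t)-Ke^{-t}\bigr). \]

By Section~\ref{sec:exp}, the four functions $g$, $e^t\sqrt\Delta\sin3\varphi$, $e^t\sqrt\Delta\sin\varphi$ and $e^t\cos\varphi$ satisfy a common differential equation with rational coefficients. Take one of least order. The imaginary parts of its characteristic roots lie in $\zed+\zed/\sqrt\Delta$. Let $A$ be the direct sum of two copies of its companion matrix, with coordinates ordered so that $x_1$ and $x_2$ are the values of the two solutions.

There is an injective rational affine map that sends $(\alpha,\beta)$ to the initial state for which
\[ x_1(t)=g(t)+e^tf(t),\qquad x_2(t)=g(t)-e^tf(t),\qquad f=f_{\alpha,\beta}. \]
This trajectory is in $Q$ at time $t$ exactly when the inequality
\begin{equation}\label{eq:hit}
e^t|f(t)|^r\leq g(t)
\end{equation}
holds with $r=1$. For later use, we prove the next two claims for both $r=1$ and $r=2$. We take $n_0$ sufficiently large, so that in particular all pairs $(s_1,s_2)$ in the claims lie in $U$.

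\emph{Claim 1. If $s_1,s_2,s_3$ come from an accepting run as in Theorem~\ref{thm:encoding}(a), then (\ref{eq:hit}) fails for all $t\geq0$.}

Suppose that it holds at $t$. If $\sin t=0$, then $f(t)=0$. So some $s_i+j\sqrt\Delta$ is an integer, contradicting $s_i\notin\zed[u]$. Hence $\sin t\neq0$, and $g(t)\geq0$ gives $h(t)\geq Ke^{-t}>0$. It follows that $t>t_1$ and $|f(t)|^r\leq e^{-t}h(t)\leq e^{-t/2}$.

Thus $t$ is within $e^{-t/5}$ of a zero of some $\sin(\varphi-\psi_i)$. The point of $G(s_i)$ that (\ref{eq:sample}) assigns to this zero is near $t$ and has $x\geq X_0$. It passes cleanly on track $i$, so Lemma~\ref{lem:detector} gives $h(t)<0$. This is a contradiction.

\emph{Claim 2. If $|s_i-s_i^*|\leq u^{-n_0-1}$ for each $i$, and (\ref{eq:hit}) fails for all $t\geq0$, then each $s_i$ is valid for its track.}

Let $(x,y)\in G(s_i)$ with $x\geq u^{n_0-2}$. If $|y|>\frac12$, then $|xy|>4M$ and the point passes. Otherwise the point arises by (\ref{eq:sample}) from a zero $t$ of $f$. Since $n_0$ is large, $t\geq t_0$ and $Ke^{-t}<\kappa$. Failure of (\ref{eq:hit}) at $t$ means that $g(t)<0$. Hence $\sin t\neq0$, so $y\neq0$, and also $h(t)<\kappa$. By Lemma~\ref{lem:detector}, the point passes.

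\emph{Triangles.} Given $k$, put $n_0=\gamma^E2^{2k}$, where $E$ is a sufficiently large constant, and let $\rho=u^{-n_0-1}/2$. Compute a rational triangle $P_k$ in the $(\alpha,\beta)$-plane that contains the ball of radius $\rho/(100\Lambda)$ about $\Theta(s_1^*,s_2^*)$ and is contained in the concentric ball of radius $\rho/\Lambda$. This only requires a numerical approximation of the centre.

Every point of $P_k$ has the form $\Theta(s_1,s_2)$ with $|s_i-s_i^*|\leq u^{-n_0-1}$ for $i=1,2,3$. If $P_k$ contains a survivor, then Claim 2 and Theorem~\ref{thm:encoding}(b) yield an accepting run from $(q_0,n_0)$.

Conversely, suppose that there is such a run. Since $E$ is large, so is $n_1-n_0$, and hence $2Bu^{-n_1}\leq\rho/(100\Lambda^2)$. So the point $\Theta(s_1,s_2)$ given by Theorem~\ref{thm:encoding}(a) lies in $P_k$. By Claim 1 it is a survivor.

Thus $Q$ is inevitable from the image of $P_k$ in the state space if and only if $T_k$ has no infinite branch.

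\emph{Segments.} Keep $A$ and $g$, but use the functions
\[ f=\sqrt\Delta\sin\varphi-\beta\cos\varphi=\frac{\sqrt\Delta}{\cos\psi_1}\sin(\varphi-\psi_1),
\qquad \beta=\sqrt\Delta\tan\psi_1 . \]
We may assume that $t_1$ was chosen to work for these functions too, for $s_1$ close to $1$. Both claims then hold, with the same proofs, for track 1 alone and with infinite runs in place of accepting runs. The map $s_1\mapsto\beta$ is bi-Lipschitz near $1$. Taking $n_0=\gamma^E2^{2k+1}$, we compute as above a rational segment that contains a survivor if and only if the $k$-th Turing machine does not halt.
\end{proof}

We end with three consequences. The first concerns zeros of exponential polynomials whose coefficients depend on two parameters.

\begin{corollary}
There is a polynomial $H_{\alpha,\beta}$ of degree two in $\alpha,\beta$, whose coefficients are rational exponential polynomials in $t$, for which the following problem is $\Pi^1_1$-complete. Given a rational triangle $P\subseteq\re^2$, decide whether $H_{\alpha,\beta}$ has a zero $t\geq0$ for every $(\alpha,\beta)\in P$.
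\end{corollary}
\begin{proof}
Take $H_{\alpha,\beta}=e^tf_{\alpha,\beta}^2-g$. It is positive at some $t\geq0$, since $f_{\alpha,\beta}$ is periodic and non-zero and $g$ grows at most polynomially. So it has a non-negative zero if and only if (\ref{eq:hit}) holds with $r=2$ for some $t\geq0$. The triangles $P_k$ give the lower bound. The upper bound is proved as in Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}
For the matrix and target of Theorem~\ref{thm:main}, some rational triangle contains a survivor but no hyperarithmetical survivor.
\end{corollary}
\begin{proof}
Otherwise, the $\Sigma^1_1$-complete set of triangles that contain a survivor would be $\Pi^1_1$, by the third fact in Section~\ref{sec:logic}. This contradicts the second fact.
\end{proof}

The last consequence uses the standard embedding of linear systems in Markov chains; see~\cite{AAOW15} for the discrete-time version.

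\begin{corollary}
There is a finite continuous-time Markov chain with rational rates and four distinguished states $1,\bar1,2,\bar2$ for which the following problem is $\Pi^1_1$-complete. Given three rational distributions, decide whether from every mixture of them there is a time at which both $\Pr(1)\geq\Pr(\bar1)$ and $\Pr(2)\geq\Pr(\bar2)$.
\end{corollary}
\begin{proof}
Write $A=A^+-A^-$, where $A^+$ and $A^-$ are non-negative and rational. For a sufficiently large integer $\tau$, the equations
\[ \frac{d\boldsymbol p}{dt}=A^+\boldsymbol p+A^-\bar{\boldsymbol p}-\tau\boldsymbol p,\qquad
\frac{d\bar{\boldsymbol p}}{dt}=A^-\boldsymbol p+A^+\bar{\boldsymbol p}-\tau\bar{\boldsymbol p} \]
describe a Markov chain once an absorbing state is added to collect the lost mass. The vector $e^{\tau t}(\boldsymbol p-\bar{\boldsymbol p})$ solves $d\bx/dt=A\bx$.

Given a triangle, split each vertex into its positive and negative parts, scale all of these by one small positive rational, and put the remaining mass in the absorbing state. Since $Q$ is a cone, this is a reduction from the first problem of Theorem~\ref{thm:main}. The upper bound is Proposition~\ref{prop:upper}.
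\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:detector}}\label{sec:appendix}

We first assign a polynomial factor to each test. We then make the coefficients rational, and finally compare a point with its reading at time $t$.

\paragraph{The factors.}
For each track $i$ we define one distance factor, one product factor, and one factor for each edge. Each is a real polynomial in one variable $z$, to be evaluated at a monomial in $x$ and $y$.
\begin{itemize}
\item The distance factor, evaluated at $z=xy$, is
\[ -(1+z^2)^{k_i}\prod_{(v,v')}(z-v-\tfrac12)(z-v'+\tfrac12). \]
The product ranges over the components $(v,v')$ of $\re\setminus R_i$, which are bounded and have length at least $1$. The $k_i\in\nat$ are chosen so that the degree does not depend on $i$.
\item The product factor, evaluated at $z=xy$, is $M^2z^2-\frac14$ on track 2 and $M^2z^2+1$ on the other tracks.
\item The factor of the edge $e=(q,q',a,b,c)$ is evaluated at $z=x^{2a}y^{2b}$. It is the square of $u^{2c}z-q^{2a}(q')^{2b}$, minus $\frac14$ on track 1 and plus $1$ on the other tracks.
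\end{itemize}
A factor that corresponds to a test of track $i$ is negative where the test is at most $1/3$, and positive where the test is at least $2/3$. The remaining factors are positive everywhere. All factors have even degree, independent of $i$, and only the distance factor has a negative leading coefficient.

These signs are stable. Indeed, if a polynomial $p$ has no zero on a closed set $Z\subseteq\re$, then $|p(z)|/(1+|z|)^{\deg p}$ is bounded below on $Z$ by a positive constant. So all sufficiently small perturbations of the coefficients preserve the stated signs, with absolute values bounded away from zero.

\paragraph{Rational coefficients.}
Substitute $X=2t/\pi$ for $x$ and $Y=(\tan t)/\pi$ for $y$. Each factor becomes a polynomial in a monomial $t^k\tan^lt$, with real coefficients depending on $i$.

The angles $2\psi_i^0$ are distinct modulo $2\pi$. Hence a real linear combination of $1$, $\cos2\varphi$ and $\sqrt\Delta\sin2\varphi$ can take any three prescribed values at $\varphi=\psi_1^0,\psi_2^0,\psi_3^0$, and a rational combination can approximate them arbitrarily well. Replace each coefficient by such a rational combination. If the approximations are close enough and $\eta$ is small enough, then the resulting factors have the signs stated for track $i$, with uniform margins, whenever $\varphi$ is within $\eta$ of $\psi_i^0$ modulo $\pi$.

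The product of these factors has even degree $L$ in $\tan t$. Let $h$ be this product multiplied by $\cos^Lt$. Then $h$ belongs to the required ring.

\paragraph{The sign of $h$.}
Let $(x,y)$ be near $t$, with $t$ large.

\emph{Case I: $|y|>t^{-1/2}$.} Then $|xy|$ is large, so $xy\in R_i$ and the point passes. If $\cos t\neq0$, then $|Y|\geq|y|/2$. All the monomials in $X,Y$ at which we evaluate factors are therefore large in absolute value. Every factor has the sign of its leading coefficient, and so $h(t)<0$. If $\cos t=0$, then $h(t)$ is the product of the leading coefficients and a power of $t$, so again $h(t)<0$.

\emph{Case II: $|y|\leq t^{-1/2}$.} Then
\[ X=x\bigl(1+O(1/t)\bigr),\qquad Y=y\bigl(1+O(1/t)\bigr)+O(e^{-t/5}). \]
Hence each of the finitely many monomials satisfies $X^kY^l=x^ky^l(1+o(1))+o(1)$, uniformly as $t\to\infty$. It follows that a test which is below $1/4$ at $(x,y)$ is at most $1/3$ at $(X,Y)$, and a test which is at least $3/4$ at $(x,y)$ is at least $2/3$ at $(X,Y)$. For bounded values of the monomial this holds by uniform continuity. For large values, the distance test is zero at both points and any other test is large at both.

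If $(x,y)$ passes cleanly, then exactly one factor is negative and the others are positive, so $h(t)<0$. If it does not pass, then all factors are bounded below by positive constants. Since $\cos^Lt\geq\frac12$ in this case, we obtain $h(t)\geq\kappa$ for a constant $\kappa>0$. \qed

\end{document}
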